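# SOLVING BASIS PURSUIT BY THE FULLY LINEARIZED ADMM: THE EXACT WORST-CASE RATE UNDER GROWING PENALTIES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wu, Wang and He proposed a fully linearized Alternating Direction Method of Multipliers (ADMM) for Basis Pursuit (BP) and proved an ergodic $\mathcal O(1/t)$ rate for a constant penalty. We determine the worst-case rate of this method for every fixed sensing matrix $C$ of full row rank, the worst case being taken over observations and starting points in a sufficiently large ball. Let the penalties $\beta_k$ be prescribed and nondecreasing, with $\beta_{k+1}/\beta_k\to1$ and $\sum_k1/\beta_k=\infty$, and put $S_t=\beta_0+\dots+\beta_{t-1}$. Then the worst-case error of the last primal iterate has exact order $1/S_t$. In particular, linearly growing penalties give the rate $\Theta(1/t^2)$ without averaging, restarts, or assumptions of sparsity or uniqueness. We also find the sharp constant: the worst-case backward error of the best iterate is asymptotic to $D/S_t$, where $D$ is the diameter of the dual feasible polytope. The same constant holds for the last iterate when the proximal terms are positive semidefinite. Finally, no prescribed nondecreasing penalty sequence that is convergent for all matrices has a worst-case exponent larger than $2$.

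**Keywords.** Basis pursuit; linearized ADMM; increasing penalty; last-iterate rate; worst-case complexity.

**2020 Mathematics Subject Classification.** 90C25, 90C05, 65K05.

## 1. INTRODUCTION

In compressed sensing, a signal is recovered from few linear measurements. The standard convex model for this task is Basis Pursuit [3]:
$$\min_{u\in\mathbb R^n}\{\|u\|_1\mid Cu=b\},\tag{BP}$$
where $C\in\mathbb R^{m\times n}$ and $b\in\mathbb R^m$. Typically the matrix is fixed by the measuring device, while $b$ changes from signal to signal. It is therefore natural to ask for convergence rates that hold uniformly in $b$.

Wu, Wang and He [16] split $u=(x,y)$ and $C=(A,B)$, and applied to (BP) an ADMM in which both subproblems are linearized (LR-ADMM). Their main theorem is an ergodic $\mathcal O(1/t)$ rate for a constant penalty. Their implementation increases the penalty up to a cap, but their analysis shows no gain from doing so. The known analysis of unbounded penalties for a parallel linearized ADMM [11] even gives a bound that deteriorates as the penalties grow.

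We show that growing penalties do accelerate LR-ADMM, and we determine by how much. Fix $C$ of full row rank. Let $\{\beta_k\}$ be a prescribed nondecreasing sequence with $\beta_{k+1}/\beta_k\to1$ and $\sum_k1/\beta_k=\infty$, and let $S_t=\sum_{k<t}\beta_k$. For all step sizes allowed in [16], and with the worst case taken over data in a sufficiently large ball, we prove two results.

First, the error of the last primal iterate has exact order $1/S_t$. Bounded penalties thus give $\Theta(1/t)$, whereas $\beta_k=\beta_0(k+1)$ gives $\Theta(1/t^2)$ at the same cost per iteration.

Second, the backward error of the best iterate is $(D+o(1))/S_t$, where $D$ is the diameter of $\{\lambda\mid\|C^\top\lambda\|_\infty\le1\}$. This identifies the leading term of the iteration complexity. It contains no Hoffman constant, and it depends neither on the step sizes nor on the partition into blocks.

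Section 2 recalls the method and the closest known rates. Section 3 states the main theorems. Section 4 gives the examples behind the lower bounds, and Section 5 concludes. The upper bounds are proved in Appendix A.

**Notation.** We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|v\|_M^2=v^\top Mv$ for $M\succeq0$, $\rho(\cdot)$ for the spectral radius, and $C_i$ for the $i$th column of $C$. The solution set and optimal value of (BP) are $U(b)$ and $\operatorname{val}(b)$. We set
$$\mathcal P=\{\lambda\in\mathbb R^m\mid\|C^\top\lambda\|_\infty\le1\},\qquad D=\operatorname{diam}\mathcal P=2\max_{\lambda\in\mathcal P}\|\lambda\|.$$
By duality, $\operatorname{val}(b)=\max_{\lambda\in\mathcal P}b^\top\lambda$. For any $u\in U(b)$, the maximizers (the dual solutions) are exactly the $\lambda$ with $C^\top\lambda\in\partial\|u\|_1$.

## 2. REVIEW ON LINEARIZED ADMM FOR (BP)

### 2.1. The fully linearized ADMM

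Let $\operatorname{shrink}(v,\mu)=\operatorname{sign}(v)\cdot\max\{|v|-\mu,0\}$. The scheme of [16] is
$$\text{(LR-ADMM)}\quad\begin{cases}
x^{k+1}=\operatorname{shrink}\big(x^k-\gamma_1A^\top(Ax^k+By^k-b-\lambda^k/\beta_k),\ \gamma_1/\beta_k\big),\\
y^{k+1}=\operatorname{shrink}\big(y^k-\tau\gamma_2B^\top(Ax^{k+1}+By^k-b-\lambda^k/\beta_k),\ \tau\gamma_2/\beta_k\big),\\
\lambda^{k+1}=\lambda^k-\beta_k(Ax^{k+1}+By^{k+1}-b).
\end{cases}\tag{2.1}$$
We write $u^k=(x^k,y^k)$. Our standing assumptions are
$$\operatorname{rank}C=m,\quad\gamma_1,\gamma_2>0,\quad\gamma_1\rho(A^\top A)\le1,\quad\gamma_2\rho(B^\top B)\le1,\quad1\le\tau<\tfrac43.\tag{2.2}$$
The factor $\tau$ comes from He, Ma and Yuan [8] and allows an indefinite proximal term in the second subproblem.

For $\beta_k\equiv\beta$ and $\tau\in(1,4/3)$, [16, Theorem 3.2] bounds the primal-dual gap of the averaged iterates by $\mathcal O(1/t)$. For nondecreasing bounded penalties, convergence is treated in [16, Appendix A].

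### 2.2. Rates for related methods

With a constant penalty and semidefinite proximal terms, ADMM converges linearly on each polyhedral problem [7]. Zhang, Wu and Zhang [19] extend this to indefinite terms that are compensated by a smooth part of the objective. These rates depend on the instance. Example 4.1 shows that, for (2.1), they cannot be uniform in $b$.

Lin, Liu and Li [11] study a parallel linearized ADMM for objectives with bounded subgradients. They show that $\sum_k1/\beta_k=\infty$ is necessary and sufficient for global convergence, and they obtain the ergodic bound $\mathcal O(1/\sum_{k\le t}\beta_k^{-1})$. For linearly growing penalties this is $\mathcal O(1/\log t)$. Growing penalties combined with momentum give a nonergodic $\mathcal O(1/t)$ rate [14]. The $\mathcal O(1/t^2)$ rates in [14, 17] require strong convexity, which (BP) lacks.

A different approach places a first-order method inside an outer loop. Restarts give linear convergence under sharpness conditions [4, 13, 18], and variable fixing gives polylogarithmic complexity for linear programs in terms of a condition number of the matrix [5]. Our subject is the single-loop iteration (2.1), and we do not claim that it outperforms those schemes.

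## 3. THE EXACT RATE OF LR-ADMM FOR (BP)

We measure accuracy by the backward error
$$\operatorname{err}(u)=\begin{cases}\|Cu-b\|,&u\in U(Cu),\\+\infty,&\text{otherwise.}\end{cases}$$
Thus $\operatorname{err}(u)\le\varepsilon$ means that $u$ solves (BP) exactly for an observation within distance $\varepsilon$ of $b$. This controls the usual primal errors:
$$\|Cu-b\|\le\operatorname{err}(u),\quad\big|\|u\|_1-\operatorname{val}(b)\big|\le\tfrac D2\operatorname{err}(u),\quad\operatorname{dist}(u,U(b))\le H\operatorname{err}(u).\tag{3.1}$$
The second inequality holds because $\operatorname{val}$ is $D/2$-Lipschitz. The third is Lemma A.2(ii), in which $H$ depends only on $C$.

Fix $R\ge D/2$. We call $(b,u^0,\lambda^0)$ *admissible* if $\max\{\|b\|,\|u^0\|,\|\lambda^0\|\}\le R$. For a penalty sequence chosen independently of these data, put
$$S_t=\sum_{k=0}^{t-1}\beta_k,\qquad\mathcal E_t=\sup\operatorname{err}(u^t),\qquad\mathcal E_t^{\min}=\sup\min_{1\le k\le t}\operatorname{err}(u^k),$$
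where the suprema run over all admissible data.

### 3.1. The order of the last iterate

**Theorem 3.1.** *Assume (2.2). There are $\eta,K>0$ depending only on $A,B,\gamma_1,\gamma_2,\tau$, and $T>0$ depending also on $\beta_0$ and $R$, with the following property. Let $\{\beta_k\}$ be positive and nondecreasing, and suppose that, for some $k_0\ge0$,*
$$\beta_{k+1}\le(1+\eta)\beta_k\quad(k\ge k_0)\qquad\text{and}\qquad\sum_{k>k_0}\frac1{\beta_k}>T.\tag{3.2}$$

(i) *For all sufficiently large $t$,*
$$\frac D{S_t}\le\mathcal E_t^{\min}\le\mathcal E_t\le\frac K{S_t}.$$

(ii) *For each admissible $(b,u^0,\lambda^0)$, the sequence $\{(u^k,\lambda^k)\}$ converges R-linearly to a primal-dual solution, at a rate that may depend on these data.*

*Proof.* The lower bound is Example 4.1. The other assertions are proved in Appendix A. □

The constants $\eta$ and $T$ need not be known. Indeed, (3.2) holds for every matrix and every $R$ as soon as
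$$\beta_{k+1}/\beta_k\to1\qquad\text{and}\qquad\sum_k1/\beta_k=\infty.\tag{3.3}$$

### 3.2. The sharp constant

**Theorem 3.2.** *Under the assumptions of Theorem 3.1, suppose also that $\beta_{k+1}/\beta_k\to1$. Then*
$$\lim_{t\to\infty}S_t\,\mathcal E_t^{\min}=D.$$
*If in addition $\tau\gamma_2\rho(B^\top B)\le1$, then $\lim_{t\to\infty}S_t\,\mathcal E_t=D$.*

*Proof.* See Appendix A. □

Let $t(\varepsilon)=\min\{t\mid\mathcal E_t^{\min}\le\varepsilon\}$ be the worst-case number of iterations needed to reach backward error $\varepsilon$.

**Corollary 3.1.** *Assume (2.2). The following hold as $t\to\infty$ and $\varepsilon\to0$.*

(i) *If $\{\beta_k\}$ is nondecreasing with a finite limit $\beta_\infty$, then $\mathcal E_t=\Theta(1/t)$ and $t(\varepsilon)\sim D/(\beta_\infty\varepsilon)$.*

(ii) *If $\beta_k=\beta_0(k+1)$ with any $\beta_0>0$, then $\mathcal E_t=\Theta(1/t^2)$ and $t(\varepsilon)\sim\sqrt{2D/(\beta_0\varepsilon)}$.*

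(iii) *If $\beta_k=\beta_0(1+\eta')^k$ with $0<\eta'<\min\{\eta,1/(\beta_0T)\}$, then $\mathcal E_t=\Theta((1+\eta')^{-t})$.*

*Proof.* In (i) and (ii), condition (3.3) holds, with $S_t\sim\beta_\infty t$ and $S_t\sim\beta_0t^2/2$, respectively. In (iii), condition (3.2) holds with $k_0=0$. Apply Theorem 3.1 and, for (i) and (ii), Theorem 3.2. □

**Remark 3.1.** We always have $D\le2\sqrt n/\sigma_{\min}(C)$. If $CC^\top=I$, then $2\sqrt m\le D\le2\sqrt n$, because $\|\lambda\|=\|C^\top\lambda\|$ and a vertex of $\mathcal P$ has at least $m$ active constraints. In contrast, the constant $K$ given by our proof of Theorem 3.1 is exponential in $n$. Theorem 3.2 is an asymptotic statement for a fixed matrix, and we do not estimate how soon the limit is approached.

## 4. EXACTLY SOLVABLE EXAMPLES

### 4.1. The worst-case instances

Let $h=b-Cu^0$, and suppose that $C^\top(\lambda^0+S_kh)\in\partial\|u^0\|_1$ for $1\le k\le t$. Since $\operatorname{shrink}(v+\mu g,\mu)=v$ for $g\in\partial\|v\|_1$, induction in (2.1) gives
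$$u^k=u^0,\qquad\lambda^k=\lambda^0+S_kh\qquad(0\le k\le t).\tag{4.1}$$
Such stagnation is familiar from the linearized Bregman iteration [12].

**Example 4.1.** Let the penalties be arbitrary positive numbers with $S_t\ge2$. Choose $\bar\lambda\in\mathcal P$ with $\|\bar\lambda\|=D/2$, and take the admissible data
$$u^0=0,\qquad\lambda^0=-\bar\lambda,\qquad b=2\bar\lambda/S_t.$$
For $k\le t$, the point $\lambda^0+S_kb$ lies on the segment $[-\bar\lambda,\bar\lambda]\subset\mathcal P$. By (4.1), $u^1=\dots=u^t=0$, and hence $\mathcal E_t^{\min}\ge\|b\|=D/S_t$.

Each of these iterates, and every average of them, has feasibility error $D/S_t$, objective error $D^2/(2S_t)$, and distance at least $D/(\|C\|S_t)$ from $U(b)$. So the order $1/S_t$ is exact for all three errors in (3.1).

### 4.2. The limit of acceleration by penalties

The next argument adapts the necessary condition of [11, Theorem 3] to (2.1).

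**Proposition 4.1.** *Let $\{\beta_k\}$ be a positive nondecreasing sequence for which $\operatorname{dist}(u^k,U(b))\to0$ on every instance satisfying (2.2). Then, for every matrix and step sizes satisfying (2.2) and every $\alpha>2$, we have $\limsup_{t\to\infty}t^\alpha\mathcal E_t^{\min}=\infty$.*

*Proof.* Suppose that $\Sigma:=\sum_k1/\beta_k<\infty$. Take $\kappa>6\Sigma/5$ and
$$A=\kappa(1,2),\quad B=\kappa,\quad b=1,\quad\gamma_1=1/(5\kappa^2),\quad u^0=0.$$
The unique solution has $x^*=(0,1/(2\kappa))^\top$. Let $v=(2,-1)^\top\in\ker A$. Shrinkage changes each coordinate of $x$ by at most $\gamma_1/\beta_k$, so $|v^\top(x^{k+1}-x^k)|\le3\gamma_1/\beta_k$. Thus
$$\sup_k|v^\top x^k|\le\frac{3\Sigma}{5\kappa^2}<|v^\top x^*|,$$
contradicting convergence. Hence $\Sigma=\infty$.

If $S_t\ge ct^\alpha$ held for some $c>0$ and all large $t$, then $\beta_{t-1}\ge S_t/t\ge ct^{\alpha-1}$ would give $\Sigma<\infty$. Therefore $\liminf S_t/t^\alpha=0$, and Example 4.1 completes the proof. □

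## 5. CONCLUSION

For a fixed matrix of full row rank, bounded data, and nondecreasing penalties satisfying (3.2), the worst-case error of LR-ADMM on (BP) has the order of the reciprocal of the sum of the penalties. Linear growth gives the last-iterate exponent $2$, which is the best exponent for a prescribed nondecreasing sequence that works for all matrices. When the ratios of consecutive penalties tend to one, the leading constant of the iteration complexity is set by the diameter of the dual polytope. For an indefinite proximal term, we have found the order of the last iterate, but its leading constant remains undetermined.

## APPENDIX A. PROOFS OF THEOREMS 3.1 AND 3.2

Throughout, (2.2) holds, the penalties are nondecreasing, and the data are admissible. The letters $K$ and $c$ denote positive constants that depend only on $A,B,\gamma_1,\gamma_2,\tau$ and may change from line to line. Constants with subscripts are fixed. We impose three smallness conditions on $\eta$, and none of the constants depends on $\eta$.

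Put $\gamma=\tau\gamma_2$, $a=1-1/\tau$, $\nu=\frac14-a\in(0,\frac14]$, and
$$M_1=\tfrac1{\gamma_1}I-A^\top A,\quad M=\begin{pmatrix}M_1&0\\0&\frac1\gamma I\end{pmatrix},\quad E=\tfrac1\gamma I-B^\top B,\quad N=\tfrac12E+aB^\top B.$$
The matrices $M$, $E+aB^\top B=(1-a)(\gamma_2^{-1}I-B^\top B)$ and $N$ are positive semidefinite. Moreover $M+C^\top C\succ0$, since $Mu=0$ and $Cu=0$ force $y=0$, $Ax=0$ and then $x=0$.

For $k\ge1$, define the scaled increments
$$d^k=\beta_{k-1}(u^k-u^{k-1}),\qquad q^k=\beta_{k-1}(y^k-y^{k-1}),\qquad z^k=\lambda^{k-1}-\lambda^k=\beta_{k-1}(Cu^k-b),$$
and let $r_k=(\|z^k\|^2+\|d^k\|_M^2)^{1/2}$. The optimality conditions of the two shrinkage steps read
$$g^k:=C^\top\lambda^k+e^k\in\partial\|u^k\|_1,\qquad e^k:=C^\top Bq^k-Md^k.\tag{A.1}$$
The $y$-block of $e^k$ is $-Eq^k$, and $\|e^k\|\le K\|d^k\|_M\le Kr_k$.

The first lemma is the estimate of [8] (see also [16, Lemma A.5]), rewritten in scaled variables and for a reference point that need not be feasible.

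**Lemma A.1.** *For $d=(p,q)$, let $Q(z,d)=\|z\|^2-\langle Bq,z\rangle+\|d\|_M^2-2a\|Bq\|^2$. Then $Q(z,d)\ge2\nu(\|z\|^2+\|d\|_M^2)$. For all $k\ge1$, $\tilde u\in\mathbb R^n$ and $\tilde\lambda\in\mathbb R^m$,*
$$\begin{aligned}
&\beta_k^2\|u^{k+1}-\tilde u\|_M^2+\|\lambda^{k+1}-\tilde\lambda\|^2+\|q^{k+1}\|_N^2+Q(z^{k+1},d^{k+1})+2G\\
&\quad\le\beta_k^2\|u^k-\tilde u\|_M^2+\|\lambda^k-\tilde\lambda\|^2+\|q^k\|_N^2+2\beta_k\langle\lambda^{k+1}+Bq^{k+1}-\tilde\lambda,\ b-C\tilde u\rangle,
\end{aligned}\tag{A.2}$$
*where $G=\beta_k\langle g^{k+1}-C^\top\tilde\lambda,\ u^{k+1}-\tilde u\rangle$.*

*Proof.* Let $\mu=\|q\|/\sqrt{\gamma_2}\ge\|Bq\|$. Since $\|q\|^2/\gamma=(1-a)\mu^2$,
$$Q(z,d)\ge\|p\|_{M_1}^2+\|z\|^2-\mu\|z\|+(\tfrac14+3\nu)\mu^2.$$
As $(1-2\nu)(1+4\nu)\ge1$, we have $\mu\|z\|\le(1-2\nu)\|z\|^2+(\frac14+\nu)\mu^2$. This gives the first claim.

Now write $z,d,q$ for $z^{k+1},d^{k+1},q^{k+1}$. By (A.1),
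$$G=\langle\lambda^{k+1}+Bq-\tilde\lambda,\ z+\beta_k(b-C\tilde u)\rangle-\beta_k\langle Md,\ u^{k+1}-\tilde u\rangle.$$
Expanding squares gives
$$2\langle\lambda^{k+1}-\tilde\lambda,z\rangle=\|\lambda^k-\tilde\lambda\|^2-\|\lambda^{k+1}-\tilde\lambda\|^2-\|z\|^2,$$
$$2\beta_k\langle Md,u^{k+1}-\tilde u\rangle=\beta_k^2\|u^{k+1}-\tilde u\|_M^2-\beta_k^2\|u^k-\tilde u\|_M^2+\|d\|_M^2.$$
Monotonicity of the subdifferential at $y^k$ and $y^{k+1}$ yields
$$\langle Bq,z\rangle\le\langle q,E(q^k-q)\rangle\le\|q^k\|_N^2-\|q\|_N^2+2a\|Bq\|^2.$$
The second step applies Young's inequality to each part of $E=(E+aB^\top B)-aB^\top B$. Use this bound for one of the two copies of $\langle Bq,z\rangle$ in $2G$ to obtain (A.2). □

For $s\in\{-1,0,1\}^n$, put
$$\Gamma_s=\{g\mid\|g\|_\infty\le1,\ g_i=s_i\text{ if }s_i\ne0\},\qquad\Lambda_s=\{\lambda\mid C^\top\lambda\in\Gamma_s\}.$$
If $s=\operatorname{sign}(u)$, then $\partial\|u\|_1=\Gamma_s$, and $u\in U(Cu)$ if and only if $\Lambda_s\neq\emptyset$.

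We use Hoffman's theorem [10]: the distance from a point to the solution set of a consistent system of linear inequalities is at most a constant times the norm of its violations, and the constant depends only on the coefficient matrix.

**Lemma A.2.** *There are $\delta>0$ and $H\ge1$, depending only on $C$, with the following properties.*

(i) *If $\operatorname{dist}(C^\top\lambda,\Gamma_s)<\delta$ for some $\lambda$, then $\Lambda_s\ne\emptyset$. If $\Lambda_s\ne\emptyset$, then $\operatorname{dist}(\lambda,\Lambda_s)\le H\operatorname{dist}(C^\top\lambda,\Gamma_s)$ for all $\lambda$.*

(ii) *For all $u$ and $b$, $\operatorname{dist}(u,U(b))\le H\big(\|Cu-b\|+(\|u\|_1-\operatorname{val}(b))_+\big)$. If $u\in U(Cu)$, then $\operatorname{dist}(u,U(b))\le H\|Cu-b\|$.*

(iii) *Let $u',\tilde u\in U(b)$ and $s=\operatorname{sign}(u')$, and suppose that $|u_i'|\ge\zeta>0$ whenever $s_i\ne0$. Then some $u''\in U(b)$ satisfies $\|u''-\tilde u\|\le H\zeta$ and $s_iu_i''\ge\zeta$ whenever $s_i\ne0$.*

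*Proof.* If $\Lambda_s=\emptyset$, the compact set $\Gamma_s$ has positive distance from the range of $C^\top$. There are finitely many $s$, so this provides $\delta$. The rest of (i) is Hoffman's theorem.

The set $U(b)$ is defined by $Cu=b$ and $v^\top u\le\operatorname{val}(b)$ for all $v\in\{\pm1\}^n$. This gives the first bound in (ii). The second follows, after enlarging $H$, because $\operatorname{val}$ is Lipschitz.

For (iii), add the inequalities $s_iu_i\ge\zeta$ (for $s_i\ne0$) to this system. The enlarged system is solved by $u'$. Any dual solution $\lambda$ satisfies $C^\top\lambda\in\Gamma_s\cap\partial\|\tilde u\|_1$, so $s_i\tilde u_i\ge0$. Hence $\tilde u$ violates only the added inequalities, each by at most $\zeta$, and Hoffman's theorem applies. □

Next we show that the scaled error stays bounded although the penalties grow. The mechanism is similar to Goffin's analysis of subgradient steps at a sharp minimum [6].

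**Lemma A.3.** *For sufficiently small $\eta$ and suitable $T$, condition (3.2) implies that there is an index $k_1>k_0$, independent of the admissible data, such that for all $k\ge k_1$,*
$$\|\lambda^k\|+r_k\le K,\qquad\beta_{k-1}\operatorname{dist}(u^k,U(b))\le K_2r_k.\tag{A.3}$$

*Proof.* Fix a dual solution $\lambda^*$, and put
$$V_k=\beta_{k-1}^2\min_{u\in U(b)}\|u^k-u\|_M^2+\|\lambda^k-\lambda^*\|^2+\|q^k\|_N^2,$$
$$\Phi_k=\beta_{k-1}\big(\|u^k\|_1-\langle C^\top\lambda^*,u^k\rangle\big)\ge0,\qquad F_k=2\Phi_k+2\nu r_k^2.$$
For $\tilde u\in U(b)$ and $\tilde\lambda=\lambda^*$, we have $G=\Phi_{k+1}+\beta_k(\|\tilde u\|_1-\langle g^{k+1},\tilde u\rangle)\ge\Phi_{k+1}$. Hence (A.2) gives
$$V_{k+1}+F_{k+1}\le(\beta_k/\beta_{k-1})^2V_k.\tag{A.4}$$
Note that $\beta_{k-1}(\|u^k\|_1-\operatorname{val}(b))=\Phi_k+\langle\lambda^*,z^k\rangle$. Lemma A.2(ii), (A.1) and the injectivity of $C^\top$ therefore yield
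$$\beta_{k-1}\operatorname{dist}(u^k,U(b))\le K(\Phi_k+r_k),\qquad\|\lambda^k\|\le K(1+r_k).\tag{A.5}$$
Consequently $\sqrt{V_k}\le K_1(1+F_k)$ for some $K_1\ge1$.

Let $W=2K_1$ and $c_1=1/(3W)$. If $\sqrt{V_k}\ge W$, then $F_k\ge\sqrt{V_k}/W$, and so $V_k+F_k\ge(\sqrt{V_k}+c_1)^2$. With (A.4), this gives
$$\sqrt{V_{k+1}}\le\max\Big\{W,\ \frac{\beta_k}{\beta_{k-1}}\sqrt{V_k}-c_1\Big\}.\tag{A.6}$$

Our first condition on $\eta$ is $\eta\le\min\{1,c_1/W\}$. By (A.4), $\xi_k=\sqrt{V_k}/\beta_{k-1}$ is nonincreasing. The first iterate and $U(b)$ are bounded over admissible data, so we can choose $T$ with $\xi_1\le c_1T$ for all such data.

Choose $k'$ with $\sum_{k=k_0+1}^{k'}1/\beta_k>T$. Whenever $\sqrt{V_{k+1}}>W$, (A.6) gives $\xi_{k+1}\le\xi_k-c_1/\beta_k$. As $\xi_k\ge0$, we must have $\sqrt{V_{k+1}}\le W$ for some $k\in[k_0+1,k']$. By (A.6) and $\eta W\le c_1$, this bound persists. Thus (A.4) gives $V_k+F_k\le4W^2$ for $k\ge k_1:=k'+2$. By (A.5), the quantities $\|\lambda^k\|$, $r_k$ and $\beta_{k-1}\operatorname{dist}(u^k,U(b))$ are then at most $K$.

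It remains to prove the second bound in (A.3). If $\|e^k\|<\delta$, then $u^k\in U(Cu^k)$ by Lemma A.2(i), and the bound follows from Lemma A.2(ii). Otherwise $r_k\ge\delta/K$, and it follows from the boundedness just proved. □

Our second condition on $\eta$ is $12\eta\|M\|K_2^2\le\nu$. Since $M+C^\top C\succ0$ and $Cd^{k+1}=z^{k+1}-(\beta_k/\beta_{k-1})z^k$, we also have
$$\|d^{k+1}\|\le K(r_k+r_{k+1})\qquad(k\ge k_1).\tag{A.7}$$

Small entries of a solution are the obstacle to a uniform rate. We remove them at a gap in their magnitudes, a device reminiscent of the layering in [15]. Fix $u^*\in U(b)$, and let $\omega=\max\{2,2H\sqrt n\|C\|\}$. Call $\zeta>0$ a *gap level* if no $|u_i^*|$ lies in $(\zeta/\omega,\zeta]$.

For a gap level $\zeta$, obtain $u'$ from $u^*$ by setting to zero all entries of modulus at most $\zeta$. Put $b'=Cu'$ and $s=\operatorname{sign}(u')$. Since $\partial\|u^*\|_1\subset\partial\|u'\|_1$, we have $u'\in U(b')$, and $\Lambda_s$ is the set of dual solutions for $b'$. Also,
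$$\|b-b'\|\le\sqrt n\|C\|\zeta/\omega\le\zeta/(2H).\tag{A.8}$$
Define $\ell_k=\beta_k\zeta$, $\sigma_k=\operatorname{dist}(\lambda^k,\Lambda_s)$, and
$$Y_k=\beta_{k-1}^2\min_{u\in U(b')}\|u^k-u\|_M^2+\sigma_k^2+\|q^k\|_N^2+\nu r_k^2.$$

**Lemma A.4.** *Assume (3.2). For every gap level and all $k\ge k_1$,*
$$\sqrt{Y_k}\le K_3(1+\ell_k),\qquad Y_{k+1}\le Y_k-2c_2\ell_k\sqrt{Y_k}+K_4\ell_k^2.\tag{A.9}$$

*Proof.* By (A.3), Lemma A.2(ii) and (A.8),
$$\beta_{k-1}\operatorname{dist}(u^k,U(b'))\le K_2r_k+\ell_k.$$
This has two consequences. First,
$$\sqrt{Y_k}\le K(\sigma_k+r_k+\ell_k),\tag{A.10}$$
which gives the first claim by (A.3) and $\Lambda_s\subset\mathcal P$. Second, replacing $\beta_{k-1}^2$ by $\beta_k^2$ in the first term of $Y_k$ increases that term by at most
$$6\eta\|M\|(K_2^2r_k^2+\ell_k^2)\le\tfrac\nu2r_k^2+K\ell_k^2.\tag{A.11}$$

We apply (A.2) with a point $\tilde u\in U(b')$ attaining the minimum in $Y_k$, and with the projection $\tilde\lambda$ of $\lambda^k$ onto $\Lambda_s$. Let $u''\in U(b')$ be given by Lemma A.2(iii). We have
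$$C(u''-\tilde u)=0,\qquad\langle C^\top\tilde\lambda,u''\rangle=\|u''\|_1,\qquad\langle g^{k+1}-C^\top\tilde\lambda,u^{k+1}\rangle\ge0.$$
Therefore
$$\begin{aligned}
G&\ge\beta_k\big(\|u''\|_1-\langle g^{k+1},u''\rangle\big)+\beta_k\langle e^{k+1},u''-\tilde u\rangle\\
&\ge\ell_k\sum_{s_i\ne0}(1-s_ig_i^{k+1})-K\ell_kr_{k+1}\\
&\ge\ell_k\operatorname{dist}(g^{k+1},\Gamma_s)-K\ell_kr_{k+1}\ \ge\ \ell_k\sigma_k/H-K\ell_kr_{k+1}.
\end{aligned}$$
The last step uses $\|g^{k+1}-C^\top\lambda^k\|\le Kr_{k+1}$ and Lemma A.2(i).

By (A.8), the last term of (A.2) is at most $\ell_k(\sigma_k+Kr_{k+1})/H$. Since (A.2) contains $2G$, these bounds and (A.11) give
$$Y_{k+1}+\nu r_{k+1}^2\le Y_k-\tfrac\nu2r_k^2-\ell_k\sigma_k/H+K\ell_kr_{k+1}+K\ell_k^2.$$
By Young's inequality, the term $K\ell_kr_{k+1}$ is absorbed by $\nu r_{k+1}^2$ at the cost of a multiple of $\ell_k^2$, and $\frac\nu2r_k^2\ge\ell_kr_k-\ell_k^2/(2\nu)$. Hence
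$$Y_{k+1}\le Y_k-\ell_k(\sigma_k+r_k+\ell_k)/H+K\ell_k^2.$$
The second claim now follows from (A.10). □

**Proof of Theorem 3.1.** (i) Fix a gap level and $k\ge k_1$. If $\sqrt{Y_k}\ge K_4\ell_k/c_2$, then $0\le Y_{k+1}\le Y_k-c_2\ell_k\sqrt{Y_k}$, so $\sqrt{Y_{k+1}}\le\sqrt{Y_k}-c_2\ell_k/2$. Otherwise (A.9) gives $\sqrt{Y_{k+1}}\le K\ell_k$. Since $\ell_k$ is nondecreasing, induction yields, for $t>k_1$,
$$\sqrt{Y_t}\le\max\Big\{K_3(1+\ell_{k_1})-\tfrac{c_2}2\zeta(S_t-S_{k_1}),\ K\ell_{t-1}\Big\}.\tag{A.12}$$

Let $S_t\ge2S_{k_1}$, and put $\zeta_0=4K_3/(c_2S_t)$. The $n+1$ intervals $(\omega^{i-1}\zeta_0,\omega^i\zeta_0]$, $0\le i\le n$, are disjoint, so one of them contains none of the moduli of the $n$ entries of $u^*$. Hence there is a gap level $\zeta\in[\zeta_0,\omega^n\zeta_0]$. For this level, (A.12) gives $\sqrt{Y_t}\le K\ell_{t-1}$. Thus
$$r_t\le K\beta_{t-1}/S_t\qquad\text{and}\qquad\|Cu^t-b\|\le K/S_t.\tag{A.13}$$

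In particular, $\|e^t\|\le K_5\beta_{t-1}/S_t$. Condition (3.2) implies $\limsup_t\beta_{t-1}/S_t\le\eta/(1+\eta)$. Our third condition on $\eta$ is $K_5\eta\le\delta$. Then there is an index $t_0\ge k_1$, independent of the admissible data, such that (A.13) and $\|e^t\|<\delta$ hold for all $t\ge t_0$. By Lemma A.2(i), $u^t\in U(Cu^t)$, and so $\operatorname{err}(u^t)\le K/S_t$.

(ii) Let $\zeta^*$ be the smallest nonzero $|u_i^*|$, with $\zeta^*=1$ if $u^*=0$. Every $\zeta\in(0,\zeta^*)$ is a gap level with $u'=u^*$, and $Y_k$ is the same for all these levels. Letting $\zeta\downarrow0$ in (A.9) shows that $\sqrt{Y_k}\le K_3$ and $Y_{k+1}\le Y_k$.

Choose $0<\kappa<\min\{c_2/K_4,\ \beta_0\zeta^*/K_3\}$. If $Y_k>0$, take $\zeta=\kappa\sqrt{Y_k}/\beta_k$ in (A.9). This gives $Y_{k+1}\le(1-c_2\kappa)Y_k$. Hence $r_k$ decays geometrically, and by (A.7) so do the increments of $u^k$ and $\lambda^k$. Their limit is feasible, and it is a primal-dual solution by (A.1). □

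For the sharp constant, we show that the primal increments are negligible on average. We compare the iterates with a trajectory of the form (4.1). Its velocity is obtained by a projection onto a cone, as in the inverse scale space method [2].

**Lemma A.5.** *Assume (3.2) and $\beta_{k+1}/\beta_k\to1$. For every $\varepsilon>0$ there is $j_0$ such that, for all admissible data and all $t>j\ge j_0$,*
$$\sum_{k=j+1}^t\|d^k\|_M\le\varepsilon\log(3S_t/S_j).$$

*Proof.* Fix a large integer $L_0\ge2$, and put $\ell=\beta_j/S_j$. For each fixed $i$ we have $\beta_{j\pm i}/\beta_j\to1$, so $\ell\to0$ as $j\to\infty$. Below, $j\ge t_0$ exceeds a threshold that may depend on $L_0$ and the penalties, but not on the data.

*Step 1: a nearby face.* Among the $n+1$ disjoint intervals $(L\ell,L^4\ell]$ with $L=L_0^{4^i}$, $0\le i\le n$, choose one that contains none of the $n$ numbers $1-|g_i^j|$. Since $L\le L_0^{4^n}$, for large $j$ we have $L^4\ell<1$ and $\beta_{j+L^3}\le2\beta_j$.

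Set $s_i=\operatorname{sign}(g_i^j)$ if $1-|g_i^j|\le L\ell$, and $s_i=0$ otherwise. By (A.13), $\operatorname{dist}(C^\top\lambda^j,\Gamma_s)\le KL\ell$, which is less than $\delta$ for large $j$. Lemma A.2(i) gives a point $\mu^j\in\Lambda_s$ with $\|\lambda^j-\mu^j\|\le KL\ell$.

*Step 2: a reference trajectory.* Let $b^\circ$ be the projection of $b$ onto the cone generated by the vectors $s_iC_i$, and put $h=b-b^\circ$. Then $\langle h,b^\circ\rangle=0$ and $s_iC_i^\top h\le0$ for all $i$. The cone contains $Cu^j$, because $u_i^j\ne0$ implies $s_i=\operatorname{sign}(u_i^j)$. Hence $\|h\|\le\|Cu^j-b\|\le K/S_j$. By Lemma A.2(ii), some $u^\circ\in U(b^\circ)$ satisfies $\|u^j-u^\circ\|\le K/S_j$.

For $j\le k\le j+L^3$, put $\mu^k=\mu^j+(S_k-S_j)h$. If $L_0$ is large enough, then
$$\|C^\top\mu^k-g^j\|_\infty\le KL^3\ell\le L^4\ell<1.$$
If $s_i=0$, this gives $|C_i^\top\mu^k|\le1$, since $1-|g_i^j|>L^4\ell$. If $s_i\ne0$, it gives $s_iC_i^\top\mu^k\ge-1$, while
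$$s_iC_i^\top\mu^k=1+(S_k-S_j)s_iC_i^\top h\le1.$$
So $\mu^k\in\mathcal P$. The point $\mu^j$ maximizes each $s_iC_i^\top\lambda$ over $\mathcal P$, and hence it is a dual solution for $b^\circ$. As $\langle h,b^\circ\rangle=0$, so is every $\mu^k$. Therefore $C^\top\mu^k\in\partial\|u^\circ\|_1$.

*Step 3: comparison.* For $j\le k<j+L^3$, apply (A.2) with $\tilde u=u^\circ$ and $\tilde\lambda=\mu^{k+1}$. Then $G\ge0$ by monotonicity. With $z,d,q$ taken at index $k+1$, direct expansion gives
$$\begin{aligned}
&\|\lambda^k-\mu^{k+1}\|^2+2\beta_k\langle\lambda^{k+1}+Bq-\mu^{k+1},h\rangle-Q(z,d)\\
&\qquad=\|\lambda^k-\mu^k\|^2-Q(z+\beta_kh,d)+\beta_k^2\langle B^\top h,\ y^{k+1}-y^k\rangle.
\end{aligned}$$
The last term is absorbed by moving the center of the two $M$-norms in (A.2) from $u^\circ$ to $\bar u=u^\circ+(0,\frac\gamma2B^\top h)$. Put
$$X_k=\|u^k-\bar u\|_M^2+\beta_k^{-2}\big(\|\lambda^k-\mu^k\|^2+\|q^k\|_N^2\big).$$
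Dividing by $\beta_k^2$ and using $\beta_{k+1}\ge\beta_k$, we obtain
$$X_{k+1}+2\nu\beta_k^{-2}\|d^{k+1}\|_M^2\le X_k.$$
Steps 1 and 2 and (A.13) give $\beta_j^2X_j\le KL^2\ell^2$. Hence $\sum_{k=j+1}^{j+L^3}\|d^k\|_M^2\le KL^2\ell^2$.

Also, $1+L^3\ell\le S_{j+L^3}/S_j\le3$ and $L^3\ell<1$. By the Cauchy–Schwarz inequality,
$$\sum_{k=j+1}^{j+L^3}\|d^k\|_M\le KL^{5/2}\ell\le KL_0^{-1/2}\log\frac{S_{j+L^3}}{S_j}.$$
Repeat the construction from the index $j+L^3$, and continue until $t$ is reached or passed. The logarithms add up to at most $\log(3S_t/S_j)$. Choosing $L_0$ with $KL_0^{-1/2}\le\varepsilon$ completes the proof. □

The last argument is a discrete, perturbed version of Brézis's estimate for the speed of a convex gradient flow [1].

**Proof of Theorem 3.2.** By Example 4.1, only the upper bounds remain. Let $\lambda^*$ be a dual solution, and put
$$f^k=Cu^k-b,\qquad\Delta_k=\operatorname{val}(b)-\|u^k\|_1+\langle\lambda^k,f^k\rangle.$$
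We need three inequalities for $k\ge t_0$.

First, $\|u^k\|_1\ge\operatorname{val}(b)+\langle\lambda^*,f^k\rangle$, so $\Delta_k\le\langle\lambda^k-\lambda^*,f^k\rangle$. Hence
$$2\beta_k\Delta_{k+1}\le\|\lambda^k-\lambda^*\|^2-\|\lambda^{k+1}-\lambda^*\|^2-\beta_k^2\|f^{k+1}\|^2.\tag{A.14}$$
Second, (A.7) and (A.13) give $\|u^{k+1}-u^k\|\le K/S_k$. The subgradient inequality for $g^k$, evaluated at $u^{k+1}$, then yields
$$\Delta_{k+1}-\Delta_k\le-\beta_k\|f^{k+1}\|^2-\langle e^k,u^{k+1}-u^k\rangle\le-\beta_k\|f^{k+1}\|^2+K\|d^k\|_M/S_k.\tag{A.15}$$
Third, the same subgradient inequality, evaluated at the solution nearest to $u^k$, gives
$$\Delta_k\ge-\|e^k\|\operatorname{dist}(u^k,U(b))\ge-K\|d^k\|_M/S_k.\tag{A.16}$$

Fix $t>j\ge t_0$, and put $\hat S_k=S_k-S_j$ and $J_k=2\hat S_k\Delta_k+\|\lambda^k-\lambda^*\|^2$. By (A.14) and (A.15), for $k\ge j$,
$$J_{k+1}-J_k\le-(\hat S_{k+1}^2-\hat S_k^2)\|f^{k+1}\|^2+K(\hat S_k/S_k)\|d^k\|_M.$$
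Moreover, (A.13) gives
$$(\hat S_{k+1}^2-\hat S_k^2)\frac{\|d^{k+1}\|_M^2}{\beta_k^2}\le\frac{2S_{k+1}}{\beta_k}\|d^{k+1}\|_M^2\le K\|d^{k+1}\|_M.$$
Add these two inequalities and sum over $j\le k<t$. Using $\hat S_j=0$ and (A.16) at $k=t$, we obtain
$$(S_t-S_j)^2\min_{j<k\le t}\frac{r_k^2}{\beta_{k-1}^2}\le\|\lambda^j-\lambda^*\|^2+K\sum_{k=j+1}^t\|d^k\|_M.\tag{A.17}$$

Fix $\vartheta\in(0,1)$, and let $j=j(t)$ be the largest index with $S_j\le\vartheta S_t$. As $t\to\infty$, we have $j\to\infty$ and $S_j/S_t\to\vartheta$, because $S_{j+1}/S_j\to1$. By Lemma A.5, the sum in (A.17) tends to zero uniformly in the data.

By (A.1), $\lambda^j/(1+\|e^j\|)\in\mathcal P$. Thus $\|\lambda^j-\lambda^*\|\le D(1+\|e^j\|/2)$, and $\|e^j\|\to0$ uniformly by (A.13). Consequently,
$$\limsup_{t\to\infty}\ S_t\,\sup\min_{j(t)<k\le t}\frac{r_k}{\beta_{k-1}}\le\frac D{1-\vartheta}.\tag{A.18}$$
For $k\ge t_0$ we have $\operatorname{err}(u^k)=\|f^k\|\le r_k/\beta_{k-1}$. Letting $\vartheta\downarrow0$ proves $S_t\mathcal E_t^{\min}\to D$.

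Finally, suppose that $\tau\gamma_2\rho(B^\top B)\le1$, that is, $E\succeq0$. We adapt the monotonicity argument of He and Yuan [9]. Put $\bar z=(\beta_k/\beta_{k-1})z^k$ and $(v,w)=d^{k+1}-d^k$. From (A.1) and $Cd^{k+1}=z^{k+1}-\bar z$,
$$\begin{aligned}
0&\le2\langle g^{k+1}-g^k,d^{k+1}\rangle\\
&=\|\bar z\|^2+\|d^k\|_M^2-r_{k+1}^2-\|z^{k+1}-\bar z-Bw\|^2-\|v\|_{M_1}^2-\|w\|_E^2.
\end{aligned}$$
Hence $r_{k+1}/\beta_k\le r_k/\beta_{k-1}$. The minimum in (A.18) is then attained at $k=t$, and $S_t\mathcal E_t\to D$. □
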